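# RESONANCE AND CONVERGENCE IN SECOND ORDER MINIMIZATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous Fletcher–Reeves model and its simplified version for strongly convex functions with Lipschitz gradient on Hilbert spaces. The coefficients depend on time, and the friction they produce is assumed non-negative.

For the simplified model we give a necessary and sufficient condition for convergence on all such functions, provided the integrals of the friction over intervals of some fixed length lie between two positive constants. Convergence fails exactly when the friction is concentrated near a grid whose spacing, apart from rare rational jumps, has square summable increments and eventually drifts by a factor less than 3. The counterexamples are infinite-dimensional. For the Fletcher–Reeves model the same condition for convergence is sufficient.

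For both models, with no bounds on the integrals of the friction, uniform exponential convergence for the scalar quadratics with curvature in $[\mu,L]$ implies uniform exponential convergence for all $\mu$-strongly convex functions with $L$-Lipschitz gradient.

## 1. Preliminaries

Let $f$ be a differentiable function on a real Hilbert space, and let $0<\mu\le L$. We write $f\in\mathcal F_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex and $f'$ is $L$-Lipschitz. The union of these classes over all $\mu,L$ and all spaces is denoted by $\mathcal F$. Each $f\in\mathcal F$ has a unique minimum point $x_*$.

Hajba [6] interpreted the conjugate gradient iteration of Fletcher and Reeves [4] as Euler's method for

$$\dot x=\alpha(t)p,\qquad \dot p=-f'(x+\alpha(t)p)+(\beta(t)-1)p,\tag{1}$$

and studied this system together with the simplified model

$$\dot x=\alpha(t)p,\qquad \dot p=-f'(x)+\beta(t)p.\tag{2}$$

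The question in [6] is which functions $\alpha,\beta$ drive the trajectories to $x_*$. Sufficient conditions are given there, separately for general and for quadratic functions. We ask what the exact conditions are, and how far quadratic functions determine them.

Let $\alpha>0$ be continuously differentiable, let $\beta$ be continuous, and let $\int^\infty\sqrt\alpha\,dt=\infty$. Take $\int\sqrt\alpha\,dt$ as the new time, again denoted by $t\ge0$. Both models become

$$\ddot x+b(t)\dot x+f'(x+a(t)\dot x)=0,\tag{3}$$

where, in terms of the original time,

$$a=\sqrt\alpha,\quad b=\frac{1-\beta-\dot\alpha/(2\alpha)}{\sqrt\alpha}\quad\text{for (1)},\qquad a=0,\quad b=\frac{-\beta-\dot\alpha/(2\alpha)}{\sqrt\alpha}\quad\text{for (2)}.$$

All our statements refer to (3). **We assume throughout that $a,b$ are continuous and non-negative**, and we call $h=a+b$ the friction. The sign condition holds, for example, if $\alpha$ is non-increasing and $\beta\le1$ in (1), or $\beta\le0$ in (2).

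Equation (3) with $a>0$ was later studied as a model of Nesterov's method [1]. For $a=0$, Cabot, Engler and Gadat [3] treated non-increasing friction and convex functions. For the linear oscillator, exact criteria were found by Smith [15] and by Hatvani, Krisztin and Totik [8], under lower bounds that exclude long pauses in the friction. For intermittent friction and nonlinear forces there are sufficient conditions [7], [14]. Short pulses of friction act as partial restarts and can be very effective on quadratics [5]. We know of no earlier criterion for the class $\mathcal F$ that covers such pulses and is both necessary and sufficient. Proposition 1 gives one.

Whether stability for all linear forces with slopes in an interval implies stability for all nonlinear forces with such slopes is Kalman's question [9]. For the discrete heavy ball method the answer is negative, even with constant coefficients [11]. Proposition 3 gives a positive answer for (3) in the sense of uniform exponential stability. Remark 3 shows that uniformity cannot be omitted.

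Along a trajectory of (3) put

$$v=\dot x,\quad g=f'(x),\quad D=bv+f'(x+av)-f'(x),\quad E=f(x)-f(x_*)+\tfrac12\|v\|^2 .$$

Then

$$\dot v=-g-D,\qquad \dot E=-\langle D,v\rangle\le-\min(1,\mu)\,h\|v\|^2,\qquad \|D\|\le\max(1,L)\,h\|v\|.\tag{4}$$

We say that the trajectory *converges* if $E(t)\to0$, that is, if $x(t)\to x_*$ and $v(t)\to0$. With the normalization $x_*=0$, $f(0)=0$, we have the standard inequalities

$$\|g\|^2\ge2\mu f(x),\qquad \langle g,x\rangle\ge(1+\mu/L)f(x),\qquad \langle g-\mu x,Lx-g\rangle\ge0 .\tag{5}$$

The letters $c,C$ denote positive constants that may change from line to line. Two lemmas are needed for the construction of counterexamples.

**Lemma 1.** *Suppose that a family of triples $(x_i,g_i,\phi_i)$, with an arbitrary index set, satisfies*

$$\phi_j-\phi_i-\langle g_i,x_j-x_i\rangle\ge c\left(\|x_j-x_i\|^2+\|g_j-g_i\|^2\right)\quad\text{for all } i,j.$$

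*Then some $f\in\mathcal F$ has $f(x_i)=\phi_i$ and $f'(x_i)=g_i$ for all $i$.*

**Proof.** By [2], data on any subset of a Hilbert space extend to a convex function with $M$-Lipschitz gradient if the left side is always at least $\|g_j-g_i\|^2/(2M)$. For small $\mu>0$ this applies, with $M=1/c$, to the triples $(x_i,\,g_i-\mu x_i,\,\phi_i-\frac\mu2\|x_i\|^2)$. Add $\frac\mu2\|\cdot\|^2$ to their extension. $\diamond$

**Lemma 2.** *Suppose that the length of a compact interval $I$ lies between two fixed positive constants, $\int_Ih$ is sufficiently small, and $\bar w\in C^3(I)$. At both endpoints prescribe values of $(w,\dot w,\gamma)$ within distance $\varepsilon$ of $(\bar w,\dot{\bar w},-\ddot{\bar w})$. Then there are $w,\gamma$ with these values such that $\ddot w+h\dot w+\gamma=0$ and*

$$\|w-\bar w\|_{C^1}+\|\gamma+\ddot{\bar w}\|_{C^1}\le C\Big(\varepsilon+\int_Ih\|\dot{\bar w}\|\Big).$$

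**Proof.** Put $w=\bar w+\xi$ and $\gamma=-\ddot{\bar w}-u$, where $u$ is a cubic polynomial. Solve $\ddot\xi+h\dot\xi=u-h\dot{\bar w}$ from the left endpoint. The four remaining conditions form a linear system for the coefficients of $u$, with a scalar $4\times4$ matrix. For $h=0$ this is quintic Hermite interpolation, so the matrix is invertible. The friction changes it by $O(\int_Ih)$, and the estimate follows. $\diamond$

## 2. The simplified model

The friction is called *persistent* if for some $P>0$

$$0<\inf_{t\ge0}\int_t^{t+P}h\le\sup_{t\ge0}\int_t^{t+P}h<\infty.\tag{6}$$

It is called *resonant* if there are times $t_1<t_2<\dots$ with

$$t_{k+1}-t_k=q_k/\omega_k,$$

where all $q_k,\omega_k$ lie between two positive constants, such that:

- **(R1)** $\displaystyle\int_0^\infty h(t)\operatorname{dist}(t,\{t_k\})^2\,dt<\infty$;
- **(R2)** $\sum_k(\omega_{k+1}-\omega_k)^2<\infty$ and $\limsup\omega_k<3\liminf\omega_k$;
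- **(R3)** the ratios $q_{k+1}/q_k$ belong to a finite set of rational numbers, and the lengths $l_n$ of the maximal runs on which $q_k$ is constant satisfy $\sum_n1/l_n<\infty$.

An infinite last run is allowed. In particular, a constant sequence $q_k$ satisfies (R3).

**Proposition 1.** *Assume that*

1. *$a\equiv0$, and $h=b$ is continuous and non-negative;*
2. *$h$ is persistent.*

*Then all trajectories of (3) converge for every $f\in\mathcal F$ if and only if $h$ is not resonant. If $h$ is resonant, there are $f\in\mathcal F$ on a separable Hilbert space and a trajectory $x(t)$ that has no limit.*

**Proof. Part I: a non-convergent trajectory forces resonance.** In this part the equation is used only through (4). Normalize $x_*=0$, $f(0)=0$, and suppose that $E(t)\downarrow E_\infty>0$. Then $x,v,g$ are bounded and $\int_0^\infty h\|v\|^2<\infty$.

Let $s_i$ minimize $\|v\|$ on $[2iP,(2i+1)P]$. The gaps $T_i=s_{i+1}-s_i$ lie between two positive constants. Let $\bar T$ be their supremum, and put

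$$\eta_i^2=\int_{s_i-R}^{s_i+R}h\|v\|^2 .$$

Only large $i$ are considered. The constant $R$ is so large that this window contains all times used below in connection with the index $i$. Their distances from $s_i$ will be bounded independently of $R$ and $i$. We have $\sum\eta_i^2<\infty$. By (4) and (6), the speeds at $s_i,s_{i+1},s_{i+2}$ and the integral of $\|D\|$ over the window are $O(\eta_i)$.

*Step 1: times of low speed lie near a lattice.* The function $\xi(u)=x(t+u)-x(t-u)$ satisfies $\xi(0)=0$, $\xi'(0)=2v(t)$ and $\|\xi''\|\le L\|\xi\|+\|D(t+u)\|+\|D(t-u)\|$. Gronwall's lemma gives

$$\|x(t+u)-x(t-u)\|+\|v(t+u)+v(t-u)\|=O(\|v(t)\|+\eta_i).\tag{7}$$

In particular, the speed at the reflected time $2t-s$ is $O(\|v(s)\|+\|v(t)\|+\eta_i)$.

There is $\delta_0>0$, independent of $R$, such that

$$|t-s|=O(\|v(s)\|+\|v(t)\|+\eta_i)\quad\text{if }|t-s|\le\delta_0.\tag{8}$$

This is trivial if $\|v(s)\|^2\ge E_\infty$. Otherwise $\|g(s)\|^2\ge\mu E_\infty$ by (5), and (8) follows from

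$$v(t)-v(s)=-(t-s)g(s)+O(|t-s|^2)+O(\eta_i).$$

Fix an integer $N\ge\bar T/\delta_0$ and put $Q=N!$. If $|t-s_i|\le2\bar T$, Dirichlet's approximation theorem gives integers $j,l$ with $1\le j\le N$ and $|j(t-s_i)-lT_i|\le\delta_0$. The times $s_i+j(t-s_i)$ and $s_i+lT_i$ arise from $t,s_i,s_{i+1}$ by a bounded number of reflections. Applying (8) to them, we obtain

$$\operatorname{dist}\big(t,\ s_i+(T_i/Q)\mathbb Z\big)=O(\|v(t)\|+\eta_i)\quad\text{if }|t-s_i|\le2\bar T.\tag{9}$$

*Step 2: the action is almost conserved.* Taking $t=s_{i+2}$ in (9) gives $T_{i+1}=r_iT_i+O(\eta_i)$, where the numbers $r_i\in Q^{-1}\mathbb Z$ are positive and bounded. Write $r_i=m/n$ in lowest terms and put $T=T_i/n$.

The speed at $s_{i+1}+jT$ is $O(\eta_i)$ for $j=-n,0,m$. The reflections in these three integers generate the translation by 2, and one of $m,n$ is odd. Hence the same bound holds for every integer $j\in[-n,m]$. By (7), consecutive arcs of duration $T$ retrace each other up to $O(\eta_i)$. In particular, every value of $(x,\|v\|)$ on $[s_{i+1},s_{i+2}]$ is within $O(\eta_i)$ of a value on $[s_i,s_{i+1}]$.

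Let $t$ be the common endpoint of two such arcs, and mark values at $t\pm u$ by the subscripts $\pm$. Then

$$\frac d{du}\langle v_+-v_-,x_+-x_-\rangle=\|v_+\|^2-\|v_-\|^2-\langle g_++g_-+D_++D_-,\,x_+-x_-\rangle .$$

Since $f'$ is Lipschitz and $E$ varies by $O(\eta_i^2)$ on the window,

$$\langle g_++g_-,x_+-x_-\rangle=2\big(f(x_+)-f(x_-)\big)+O(\eta_i^2)=\|v_-\|^2-\|v_+\|^2+O(\eta_i^2).$$

Integrate over $0\le u\le T$. The boundary term and the terms with $D_\pm$ are $O(\eta_i^2)$. So the integrals of $\|v\|^2$ over the two arcs differ by $O(\eta_i^2)$. Consequently $S_i=\int_{s_i}^{s_{i+1}}\|v\|^2$ satisfies

$$S_{i+1}=r_iS_i+O(\eta_i^2).\tag{10}$$

Put $V_i=S_i/T_i$. Integrating the derivative of $\langle x,v\rangle$ over $[s_i,s_{i+1}]$ and using (5), we get $V_i\ge(1+\mu/L)(E_\infty-V_i/2)-o(1)$. Also $V_i\le2E_\infty+o(1)$. Thus $\liminf V_i>0$ and

$$\frac{\limsup V_i}{\liminf V_i}\le\frac{3+\mu/L}{1+\mu/L}<3.\tag{11}$$

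Define positive numbers $\Pi_i$ by $\Pi_{i+1}=r_i\Pi_i$, and put $\omega_i=\Pi_i/T_i=V_i\Pi_i/S_i$. By (10), $\Pi_i/S_i$ has a finite positive limit. Hence $\Pi_i,\omega_i$ lie between positive constants, and (11) holds for $\omega_i$ as well. Moreover $\omega_{i+1}-\omega_i=O(\eta_i)$.

*Step 3: the grid.* Fix a small $\varepsilon>0$ and discard finitely many indices, so that all $\eta_i\le\varepsilon$. Split the others into consecutive blocks on which $\varepsilon\le\sum\eta_i\le2\varepsilon$. There may be an infinite last block with a smaller sum. By the Cauchy–Schwarz inequality, the reciprocals of the block lengths are summable.

Let $i$ be the first index of a block. Let $j$ belong to this block or be the first index of the next one. We claim that $\Pi_j/\Pi_i\in Q^{-1}\mathbb Z$.

By Step 2 there is $t\in[s_i,s_{i+1}]$ with $\|x(t)-x(s_j)\|+\|v(t)\|=O(\varepsilon)$. Comparing the motions after $t$ and after $s_j$ by Gronwall's lemma gives $\|v(t+T_j)\|=O(\varepsilon)$. Apply (9) to $t$ and to $t+T_j$. It follows that

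$$\Pi_j/\Pi_i=T_j/T_i+O(\varepsilon)$$

is within $O(\varepsilon)$ of $Q^{-1}\mathbb Z$. By induction on $j$ this number belongs to $Q^{-2}\mathbb Z$. For small $\varepsilon$ the claim follows.

For each $j$ in the block, divide $[s_j,s_{j+1}]$ into $Q^2\Pi_j/\Pi_i$ equal parts. Their length is $q/\omega_j$, where $q=\Pi_i/Q^2$ is constant on the block. The resulting grid satisfies (R2) by Step 2, and (R3) by the claim and the choice of blocks. The number of parts is a multiple of $Q$, so (9) and (6) give (R1). Thus $h$ is resonant.

**Part II: resonance produces a non-convergent trajectory.** The notation of Part I is no longer in force. We construct a function with a large family of frictionless orbits, and a curve that drifts among them and stops at every $t_k$. Small additional coordinates then allow us to apply Lemma 1 to this curve. The rapid rotations in Step 4 are in the spirit of Nash [12], and the spacing of the vectors $\mathbf m_k$ in Step 6 is in the spirit of Whitney [16].

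*Step 4: an oscillator with adjustable frequency.* Choose $0<\omega_-<\liminf\omega_k$, $\omega_+>\limsup\omega_k$ and an integer $N\ge2$ such that

$$(3-1/N)\,\omega_->(1+1/N)\,\omega_+ .\tag{12}$$

The weights $c_j=\frac2N\big(1-\frac j{N+1}\big)$, $1\le j\le N$, have sum 1. Since the Fejér kernel is non-negative,

$$F(\theta)=\sum_jc_j\cos2j\theta\ge-1/N .$$

Put $X(\theta)=(\sqrt{c_j}\,j^{-1}\cos j\theta)_{j=1}^N$ and $\Lambda=\operatorname{diag}(j^2)$. Then

$$X''=-\Lambda X,\qquad \|X'\|^2=\tfrac12(1-F),\qquad\langle\Lambda X,X\rangle=\tfrac12(1+F)\ge\tfrac14 .$$

Let $W_0=\langle X,X'\rangle$. For large $M$, determine a function $W$ and a number $\bar\kappa$ from

$$W'=2(\kappa-\bar\kappa),\qquad \kappa=\|X'\|^2+\frac{W_0^2+(W-W_0)^2}{M^2\|X\|^2},\qquad W(0)=W(\pi)=0 .$$

For $M^{-2}=0$ the solution is $W=W_0$, $\bar\kappa=\frac12$, and $\partial W(\pi)/\partial\bar\kappa=-2\pi$. The implicit function theorem gives a solution with $\bar\kappa=\frac12+O(M^{-2})$. By symmetry $W$ is odd and $2\pi$-periodic. Hence the equations

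$$\psi_1'=-W_0/\|X\|^2,\qquad\psi_2'=(W-W_0)/\|X\|^2,\qquad\psi_1(0)=\psi_2(0)=0$$

define even periodic functions. Each of their derivatives is bounded uniformly in $M$.

Let $e(\nu)\in L^2(\mathbb R)$ be the translate by $\nu$ of a smooth non-negative function with compact support, scaled so that $\|e\|=\|e'\|=1$. For $0<A\le1$ and $\omega\in[\omega_-,\omega_+]$ put $\nu_1=-\frac M2\log\omega$, $\nu_2=M\log A$, and

$$Y(\theta,A,\omega)=\frac A{\sqrt\omega}\,X(\theta)\otimes e\Big(\nu_1+\frac{\psi_1(\theta)}M\Big)\otimes e\Big(\nu_2+\frac{\psi_2(\theta)}M\Big).$$

For $A=0$ put $Y=0$. Since $\langle e,e'\rangle=0$, differentiation gives

$$\|Y_\theta\|^2=A^2\kappa/\omega,\qquad\langle Y_\theta,Y_\omega\rangle=0,\qquad\langle Y_\theta,Y_A\rangle=AW/\omega.\tag{13}$$

Define $G=-\omega^2Y_{\theta\theta}$ and $\phi=A^2\omega(\bar\kappa-\kappa/2)$. Differentiating (13), we find

$$d\phi=\langle G,dY\rangle+\bar\kappa A^2\,d\omega .\tag{14}$$

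Mark a second set of parameters by tildes. Let $\nu_0$ be the diameter of the support of $e(0)$ plus 1. If $|\tilde\nu_1-\nu_1|>\nu_0$ or $|\tilde\nu_2-\nu_2|>\nu_0$, then $\langle G,\tilde Y\rangle=0$. We claim that for large $M$ and $|\tilde\nu_1-\nu_1|\le\nu_0$,

$$\tilde\phi-\phi-\langle G,\tilde Y-Y\rangle-\bar\kappa A^2(\tilde\omega-\omega)\ge c\big(\|\tilde Y-Y\|^2+\|\tilde G-G\|^2\big).\tag{15}$$

Here $\tilde\omega=\omega+O(1/M)$. If $A\tilde A=0$ or $|\tilde\nu_2-\nu_2|>\nu_0$, the left side equals

$$\tfrac\omega4\big[A^2(1+F(\theta))+\tilde A^2(1+F(\tilde\theta))\big]+O\big((A^2+\tilde A^2)/M\big),$$

and (15) follows.

Otherwise, join the two parameter points by a segment in the coordinates $(\cos\theta,\nu_1,\nu_2)$, and let $\ell$ be its length. These coordinates are legitimate because an even $2\pi$-periodic function $u$ satisfies $\|du/d\cos\theta\|\le\frac\pi2\sup\|u''\|$. On the segment, $Y$ and $G$ differ by $O(A/M)$ in $C^1$ from

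$$\hat Y=A\omega^{-1/2}X(\theta)\otimes e(\nu_1)\otimes e(\nu_2)\quad\text{and}\quad\omega^2\Lambda\hat Y,$$

where the scalar factors $A,\omega$ are frozen at the first endpoint. Integrating (14), we see that the left side of (15) equals

$$\tfrac12\omega^2\langle\Lambda\,\Delta\hat Y,\Delta\hat Y\rangle+O(A^2\ell^2/M),$$

where $\Delta$ denotes the increment. Put $\lambda=\prod_{j=1}^2\langle e(\nu_j),e(\tilde\nu_j)\rangle\in[0,1]$. Then

$$\omega A^{-2}\|\Delta\hat Y\|^2=\lambda\|\tilde X-X\|^2+(1-\lambda)\big(\|X\|^2+\|\tilde X\|^2\big)\ge c\,\ell^2,$$

with $c$ independent of $M$. The increments of $Y$ and $G$ are $O(A\ell)$, so (15) is proved.

*Step 5: a function having these orbits.* Define clock values by $\sigma_1=0$ and $\sigma_{k+1}=\sigma_k+q_k$. Let the $n$-th run in (R3) have the value $q^{(n)}$ and begin at the clock value $\sigma^{(n)}$. Let $Q$ be a common multiple of the numerators and denominators of the ratios in (R3). Put

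$$\tau_n=\frac{q^{(n)}}{\pi Q},\qquad\theta_n=\frac{\sigma-\sigma^{(n)}}{\tau_n},\qquad \Xi(\sigma,A,\omega,\mathbf m)=\big(\tau_nY(\theta_n,A_n,\omega)\big)_n\otimes\mathbf m .$$

Now $A=(A_n)$ is a non-negative unit vector with finite support, and $\mathbf m$ is a unit vector of $\ell^2$ within distance $\frac12$ of a fixed unit vector. To the point $\Xi$ assign the gradient and the value

$$\Gamma=-\omega^2\Xi_{\sigma\sigma},\qquad \Phi=-\tfrac12\omega^2\|\Xi_\sigma\|^2=\sum_n\phi(\theta_n,A_n,\omega)-\bar\kappa\omega .$$

For two such points,

$$\tilde\Phi-\Phi-\langle\Gamma,\tilde\Xi-\Xi\rangle=\lambda B_1+(1-\lambda)B_0,\qquad\lambda=\langle\mathbf m,\tilde{\mathbf m}\rangle\in[\tfrac12,1].$$

Here $B_1$ is the value of the left side for $\tilde{\mathbf m}=\mathbf m$, and

$$B_0=\tilde\Phi-\Phi+\langle\Gamma,\Xi\rangle=\frac\omega4\sum_nA_n^2\big(3+F(\theta_n)\big)-\frac{\tilde\omega}4\sum_n\tilde A_n^2\big(1-F(\tilde\theta_n)\big)+O(1/M).$$

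By (12), $B_0\ge c$ for large $M$, which we now fix. If $|\tilde\nu_1-\nu_1|>\nu_0$, then $B_1=B_0$. Otherwise $B_1$ is the sum over $n$ of the left sides of (15). In both cases

$$\tilde\Phi-\Phi-\langle\Gamma,\tilde\Xi-\Xi\rangle\ge c\big(\|\tilde\Xi-\Xi\|^2+\|\tilde\Gamma-\Gamma\|^2+\|\tilde{\mathbf m}-\mathbf m\|^2\big).$$

Lemma 1 gives $f_0\in\mathcal F_{\mu,L}$, for some $\mu,L$, with $f_0(\Xi)=\Phi$ and $f_0'(\Xi)=\Gamma$. The left side above is then at most $\frac L2\|\tilde\Xi-\Xi\|^2$, so

$$\|\tilde\Xi-\Xi\|\ge c\|\tilde{\mathbf m}-\mathbf m\|.\tag{16}$$

*Step 6: drifting among the orbits.* Let $d(t)$ be the distance from $t$ to the given grid, whose nodes we call *original*. Divide each gap, in time and on the clock, into $Q^2$ equal parts. From now on $t_k,\sigma_k$ denote the refined nodes. The numbers $\omega_k=(\sigma_{k+1}-\sigma_k)/(t_{k+1}-t_k)$ still satisfy (R2).

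Assign an amplitude vector $A^k$ to each node. If run $n$ has $l$ refined gaps, then at its $j$-th node, $0\le j\le l$, put

$$(A_n,A_{n+1})=\Big(\cos\frac{\pi j}{2l},\ \sin\frac{\pi j}{2l}\Big),$$

and let the other amplitudes vanish. On an infinite run put $A_n=1$. By (R3), $\sum\|A^{k+1}-A^k\|^2<\infty$. By the choice of $Q$, the phases in use belong to $\pi\mathbb Z$ at every original node, and they can belong to $\pi\mathbb Z$ only at refined nodes.

Choose $\eta_k>0$ with $\sum\eta_k^2<\infty$, $\eta_{k+1}/\eta_k\to1$ and

$$\eta_k^2\ge\epsilon_k:=k^{-2}+\int_{t_k}^{t_{k+1}}hd^2+(\omega_{k+1}-\omega_k)^2+\|A^{k+1}-A^k\|^2 .$$

For instance, take $\eta_k^2=\sum_j\epsilon_j\exp(-\rho_j|k-j|)$, where $\rho_j\downarrow0$ so slowly that $\sum\epsilon_j/\rho_j<\infty$.

We shall choose large constants $K_1,K_2,\Omega$ in this order, and then a starting index $k_0$. We work on $t\ge t_{k_0}$, and $o(1)$ refers to $k_0\to\infty$.

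Let $\mathbf m_{k_0}$ be the fixed unit vector of Step 5. Obtain $\mathbf m_{k+1}$ by turning $\mathbf m_k$ through the angle $K_1\eta_k$, towards a direction orthogonal to all earlier vectors. For large $k_0$ these vectors and the arcs joining them are admissible, and

$$\|\mathbf m_j-\mathbf m_i\|^2\ge\tfrac12K_1^2\sum_{i\le k<j}\eta_k^2 .\tag{17}$$

The curves $\zeta_k(u)=\Xi(\sigma_k+\omega_ku,A^k,\omega_k,\mathbf m_k)$ satisfy

$$\zeta_k''=-f_0'(\zeta_k),\qquad f_0(\zeta_k)+\tfrac12\|\zeta_k'\|^2=0,$$

and $\zeta_k'(0)=0$ at the original nodes.

Fix a small $\delta>0$, less than a tenth of every gap, and put

$$J_k=[t_k-\delta,t_k+\delta],\quad J_k^*=[t_k-2\delta,t_k+2\delta],\quad I_k=[t_k+2\delta,t_{k+1}-2\delta].$$

We construct a curve $x$ and a continuous force $\gamma_x$ with $\ddot x+h\dot x+\gamma_x=0$.

On $J_k^*$ take $\gamma_x=f_0'(x)$, with the data $(\zeta_k(0),\zeta_k'(0))$ at $t_k$. Let $\dot u=1-hu$ and $u(t_k)=0$. By (6), $|u|\le C|t-t_k|$. The pair $(\zeta_k(u),\zeta_k'(u))$ solves the first order system for $(x,\dot x)$ with the residuals

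$$-hu\,\zeta_k'(u),\qquad h\big(\zeta_k'(u)-u\zeta_k''(u)\big).$$

Both are $O(hd^2)$. At an original node this follows from $\zeta_k'(0)=0$, and near any other node $d\ge c$. Gronwall's lemma and the Cauchy–Schwarz inequality give, on $J_k^*$,

$$(x,\dot x)=(\zeta_k(u),\zeta_k'(u))+O(\eta_k^2),\qquad u=t-t_k+O(\eta_k).\tag{18}$$

On $I_k=[t',t'']$ let $\chi$ increase from 0 to 1, with $\dot\chi$ proportional to $(t-t')^4(t''-t)^4$. Put

$$\sigma(t)=(1-\chi)\big[\sigma_k+\omega_k(u(t')+t-t')\big]+\chi\big[\sigma_{k+1}+\omega_{k+1}(u(t'')+t-t'')\big].$$

Let $A(t)$ and $\mathbf m(t)$ cover the fraction $\chi(t)$ of the great circle arcs between their values at the nodes $k$ and $k+1$. Define

$$\omega(t)=\dot\sigma+\frac{\sum_n\tau_nA_n\dot A_nW(\theta_n)}{\sum_nA_n^2\kappa(\theta_n)},\qquad\bar x(t)=\Xi(\sigma(t),A(t),\omega(t),\mathbf m(t)).$$

The denominator is bounded below on $I_k$, because $\kappa(\theta)\ge c_1\sin^2\theta$.

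All parameters differ from those of $\zeta_k(t-t_k)$ by $O(\eta_k)$ in $C^3$. Hence $\omega(t)\in[\omega_-,\omega_+]$, and

$$\|\bar x-\zeta_k(\cdot-t_k)\|_{C^3(I_k)}=O(\eta_k).$$

This also holds for small amplitudes, although $\partial_A^mY$ is only $O(A^{1-m})$. Indeed, let $\vartheta=O(\eta_k)$ be the angle between $A^k$ and $A^{k+1}$, and let $r$ be the distance from $t$ to $\{t',t''\}$. The amplitudes in use are at least $c\vartheta r^5$, and their derivatives of order $m=1,2,3$ are $O(\vartheta r^{5-m})$. So every term of the chain rule that contains such a derivative is $O(\vartheta)$.

By (13) and the definition of $\omega(t)$, the vector $\dot{\bar x}-\omega\Xi_\sigma=O(\eta_k)$ is orthogonal to $\Xi_\sigma$. Therefore

$$f_0(\bar x)+\tfrac12\|\dot{\bar x}\|^2=O(\eta_k^2).$$

By (18), $(\bar x,\dot{\bar x},-\ddot{\bar x})$ matches $(x,\dot x,\gamma_x)$ at both ends of $I_k$ up to $O(\eta_k^2)$. Also $\int_{I_k}h=O(\eta_k^2)$. Lemma 2 now defines $x,\gamma_x$ on $I_k$, within $O(\eta_k^2)$ of $\bar x,-\ddot{\bar x}$ in $C^1$. Altogether, on $[t_k,t_{k+1}]$,

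$$\begin{gathered}(x,\dot x)=(\zeta_k,\zeta_k')(t-t_k)+O(\eta_k),\qquad\gamma_x=f_0'(x)+O(\eta_k),\\ f_0(x)+\tfrac12\|\dot x\|^2=O(\eta_k^2).\end{gathered}\tag{19}$$

Since $x$ stops at every original node, we also have $\|\dot x\|\le Cd$. For large $k_0$ this constant is independent of $K_1$.

*Step 7: additional coordinates.* We add two curves $z,y$ with forces $\gamma_z,\gamma_y$, solving equations of the same form.

On $J_k^*$ let the scalar $z$ satisfy $\gamma_z=z$, $z(t_k)=0$, $\dot z(t_k)=\eta_k$. By (6), if $\delta$ was chosen small enough, then $\dot z\ge c\eta_k$ on $J_k^*$. On $I_k$ apply Lemma 2 with $\bar w=0$. Then $z,\dot z,\gamma_z,\dot\gamma_z$ are $O(\eta_k)$, with constants independent of $K_1$.

Next choose smooth $\chi_k\ge0$, with uniformly bounded derivatives up to order three, such that $\sum\chi_k^2=1$ and

$$\chi_k=1\text{ on }J_k,\qquad\operatorname{supp}\chi_k\subset[t_{k-1}+\delta,t_{k+1}-\delta],\qquad\chi_k^2=\chi_{k+1}^2=\tfrac12\text{ on }I_k .$$

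In mutually orthogonal planes put

$$\hat y_k=\eta_k\chi_k\,\big(\cos\Omega(t-t_k),\cos2\Omega(t-t_k)\big),\qquad\bar y_k=\frac{K_2}\Omega\operatorname{diag}(1,\tfrac12)\,\hat y_k .$$

On $J_k$ let $y_k$ have the force $\Omega^2\operatorname{diag}(1,4)y_k$ and the same data as $\bar y_k$ at $t_k$. On the two adjoining intervals use Lemma 2, with $\bar w=\bar y_k$, to reach zero data at $t_{k-1}+\delta$ and $t_{k+1}-\delta$. Elsewhere let $y_k$ and its force vanish. Put $y=(y_k)$, and define $\bar y,\hat y$ likewise.

Because $\dot{\bar y}_k(t_k)=0$, we have $\int h\|\dot{\bar y}_k\|=O(\eta_k^2)$. Consequently, on $[t_k,t_{k+1}]$,

$$\|y-\bar y\|_{C^1}+\|\gamma_y+\ddot{\bar y}\|_{C^0}=O(\eta_k^2),\qquad\dot\gamma_y=O(\eta_k),\qquad\int h\|\dot y\|^2=O(\eta_k^4).\tag{20}$$

*Step 8: interpolation.* Let $w=(x,z,y)$ and $\gamma=(\gamma_x,\gamma_z,\gamma_y)$. For two times $s,t$ in either order, let $\Delta$ denote the increment from $s$ to $t$, and put

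$$B=\int_s^t\langle\gamma(r)-\gamma(s),\dot w(r)\rangle\,dr=-\tfrac12\Delta\|\dot w\|^2-\int_s^th\|\dot w\|^2-\langle\gamma(s),\Delta w\rangle .$$

This splits as $B=B_x+B_z+B_y$. We shall prove

$$B\ge c\big(\|\Delta w\|^2+\|\Delta\gamma\|^2\big).\tag{21}$$

Let $s\in[t_i,t_{i+1}]$ and $t\in[t_j,t_{j+1}]$. Let $S$ be the sum of $\eta_k^2$ over the indices between $i$ and $j$ inclusive. By (19), the bound $\|\dot x\|\le Cd$ and the strong convexity of $f_0$,

$$B_x+B_z\ge\tfrac\mu4\|\Delta x\|^2-C_0S-C(\eta_i^2+\eta_j^2).$$

By (16), (17) and (19), $\|\Delta x\|^2\ge c_0K_1^2S-C(\eta_i^2+\eta_j^2)$. The constants $C_0,c_0$ do not depend on $K_1$. We may therefore fix $K_1$ so that, for some $C_1$,

$$B_x+B_z\ge\tfrac\mu8\|\Delta x\|^2+2S-C_1(\eta_i^2+\eta_j^2).\tag{22}$$

Put $H=\sum_k\eta_k^2\chi_k^2$. At the times $s,t$, up to errors of size at most $CK_2^2S/\Omega$, we have

$$\|\dot{\bar y}\|^2=K_2^2(2H-\|\hat y\|^2),\qquad\langle-\ddot{\bar y}(s),\Delta\bar y\rangle=K_2^2\langle\hat y(s),\Delta\hat y\rangle .$$

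Also $\Delta H=o(S)$, because $\eta_{k+1}/\eta_k\to1$. With (20) this gives

$$B_y\ge\tfrac12K_2^2\|\Delta\hat y\|^2-\big(CK_2^2/\Omega+o(1)\big)S,\tag{23}$$

where $C$ is independent of $K_2,\Omega$. We distinguish five cases, using a small constant $\delta_1\le\delta/2$.

(a) *Both times lie in one $J_k$.* The non-zero coordinates follow the equation for a function of $\mathcal F$ that is the same for every $k$. Hence (21) holds.

(b) *$|t-s|\le\delta_1$, but (a) fails.* The interval between $s$ and $t$ has distance at least $\delta/2$ from the nodes. On it $\|\dot x\|\ge c$, and $\dot x$ varies by $O(\delta_1)+o(1)$. Almost everywhere on it,

$$\|\dot\gamma_x\|\le C,\qquad\langle\dot\gamma_x,\dot x\rangle\ge\mu\|\dot x\|^2-o(1).$$

This follows from $\gamma_x=f_0'(x)$ on $J_k^*$ and from the $C^3$ estimate for $\bar x$ on $I_k$. Thus

$$B_x=\int_s^t\!\!\int_s^r\langle\dot\gamma_x(r'),\dot x(r)\rangle\,dr'\,dr\ge c|t-s|^2$$

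for a suitable $\delta_1$ independent of $K_1,K_2,\Omega$. The other coordinates contribute $o(1)|t-s|^2$. Since $w,\gamma$ are Lipschitz, (21) follows.

In the remaining cases $|t-s|>\delta_1$. It suffices to prove $B\ge c(\|\Delta x\|^2+S)$, because $\|\Delta w\|+\|\Delta\gamma\|\le C(\|\Delta x\|+\eta_i+\eta_j)$.

(c) *Both times lie in one $J_k^*$.* Then $B_x\ge\frac\mu2\|\Delta x\|^2$ and $B_z=\frac12(\Delta z)^2\ge cS$. By (23) this suffices when $K_2^2/\Omega$ is small.

(d) *Both times lie in one $[t_k,t_{k+1}]$.* Along $\zeta_k$, each $\cos\theta_n$ in use is strictly monotone on this interval. Step 4 and (19) give $\|\Delta x\|\ge c$. Now (22) and (23) suffice.

(e) *A node $t_k$ separates the times, and one of them lies outside $J_k^*$.* Suppose that the later time lies outside, the other case being symmetric. There $\sum_{l>k}\chi_l^2\ge\frac12$, while all these $\chi_l$ vanish at the earlier time. Since $\cos^2\theta+\cos^22\theta\ge\frac7{16}$, for $|i-j|\le2$ we obtain

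$$\|\Delta\hat y\|^2\ge c(\eta_i^2+\eta_j^2)$$

with an absolute constant $c$. For $|i-j|>2$ the same bound follows from $\hat y(s)\perp\hat y(t)$. Choose $K_2$ so that $\frac12cK_2^2\ge C_1$, and then choose $\Omega$ and $k_0$ large. Adding (22) and (23) gives $B\ge\frac\mu8\|\Delta x\|^2+S$.

This proves (21). Apply Lemma 1 to the triples

$$\Big(w(t),\ \gamma(t),\ \int_{t_{k_0}}^t\langle\gamma,\dot w\rangle\Big),\qquad t\ge t_{k_0}.$$

We obtain $f\in\mathcal F$ with $f'(w(t))=\gamma(t)$. Thus $w$ solves (3), and it extends backwards to $t=0$. By (d) it has no limit. $\diamond$

**Remark 1.** A persistent friction that is bounded or periodic violates (R1), so it gives convergence. Conditions (R2) and (R3) become decisive for pulses.

Let $\rho>1$, and let $h$ consist of continuous pulses of integral 1 supported in $[t_k,t_k+\frac1{2k}]$, where

$$t_{k+1}-t_k=1+(\rho-1)\sin^2(\log k).$$

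Then all trajectories converge for every $f\in\mathcal F$ **if and only if $\rho\ge3$**. For $\rho<3$ the friction is resonant, with $q_k=1$. Conversely, given a non-convergent trajectory, carry out Steps 1 and 2 with $s_i$ minimizing the speed in the $i$-th pulse. Since $T_{i+1}/T_i\to1$, eventually $r_i=1$. Then (10) and (11) give $\rho<3$.

## 3. The continuous Fletcher–Reeves model

We now allow the argument of the gradient to be shifted. Both propositions of this section include the case $a=0$.

**Proposition 2.** *Assume that*

1. *$a,b$ are continuous and non-negative;*
2. *$h=a+b$ is persistent and not resonant.*

*Then all trajectories of (3) converge for every $f\in\mathcal F$.*

**Proof.** Part I of the preceding proof used the equation only through (4). $\diamond$

**Remark 2.** We have not proved the converse for $a\not\equiv0$. Nor do we claim that the counterexamples of Proposition 1 can be realized in finite dimension.

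For uniform exponential convergence there is an exact criterion for both models, and it requires no assumption of persistence.

**Proposition 3.** *Assume that $a,b$ are continuous and non-negative, and let $0<\mu\le L$. Then the following statements are equivalent.*

1. *For each $\lambda\in[\mu,L]$ there are $C_\lambda,c_\lambda>0$ such that the energy of every solution of the scalar equation*
$$\ddot\xi+(b(t)+\lambda a(t))\dot\xi+\lambda\xi=0\tag{24}$$
*satisfies $E(t)\le C_\lambda e^{-c_\lambda(t-s)}E(s)$ for all $0\le s\le t$.*
2. *There are $C,c>0$ such that, for every Hilbert space, every $f\in\mathcal F_{\mu,L}$ on it and every trajectory of (3),*
$$E(t)\le Ce^{-c(t-s)}E(s)\quad\text{for all }0\le s\le t .$$

**Proof.** The second statement contains the first. Suppose that the second fails. Then for every integer $j\ge2$ some trajectory retains more than the fraction $1-1/j$ of its energy over some interval of length $j$. Otherwise iteration would give the exponential estimate.

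Shift this interval to $[0,j]$, and denote the shifted coefficients by $a_j,b_j,h_j$. Normalize the minimum point and the minimum value to zero. The scaling $f\mapsto r^{-2}f(r\,\cdot)$ preserves $\mathcal F_{\mu,L}$, so we may assume $E_j(0)=1$. By (4),

$$E_j\to1\ \text{ locally uniformly},\qquad\int_0^jh_j\|v_j\|^2\to0.\tag{25}$$

*Step 1: a limiting motion.* The functions $x_j$, $g_j$ and $f_j(x_j)$ are uniformly bounded and uniformly Lipschitz. List the values of $x_j,g_j$ at rational times in a fixed order. Embed their closed span isometrically in $\ell^2$ so that the $m$-th vector lies in the span of the first $m$ basis vectors. Along a subsequence, $x_j\to x$, $g_j\to g$ and $f_j(x_j)\to\phi$ locally uniformly. The inequalities (5) pass to the limit, and so does

$$\|g(t)-g(s)\|\le L\|x(t)-x(s)\|.$$

Put $Z=\{t:\phi(t)=1\}$. Since $\|v_j\|^2\to2(1-\phi)$ locally uniformly, (25) shows that $\int h_j\to0$ on compact sets disjoint from $Z$. Thus, off $Z$, we have $v_j\to v=\dot x$ and $\ddot x=-g$. On $Z$ we have $v_j\to v=0$ and $\|g\|^2\ge2\mu$. The function $v$ is continuous, and $\dot x=v$ everywhere by dominated convergence.

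*Step 2: its frequency.* Call a component of the complement of $Z$ a *swing* if both its endpoints belong to $Z$. We use a Fourier argument of the kind familiar from non-resonance theorems [10].

On a swing of length $\tau$, expand $x$ in the orthonormal cosine basis, with coefficients $X_m$. Since $\dot x$ vanishes at the ends, the coefficients of $g$ are $\lambda_mX_m$, where $\lambda_m=(m\pi/\tau)^2$. The last inequality in (5) gives

$$\sum_{m\ge0}(\lambda_m-\mu)(L-\lambda_m)\|X_m\|^2\ge0 .$$

Since $x\not\equiv0$, some $\lambda_m$ belongs to $[\mu,L]$. In particular $\tau\ge\pi/\sqrt L$, so the swings do not accumulate.

Suppose that a swing ends at $t'$ and the next component begins at $t''\ge t'$. Then $x$ is constant on $[t',t'']$. The difference $\Delta(u)=x(t''+u)-x(t'-u)$ has zero initial data and satisfies $\|\Delta''\|\le L\|\Delta\|$ while both times remain in their components. So it vanishes, and the next component is a swing of the same length.

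Hence all swings have a common length $\tau$. Choose $\lambda=\omega^2\in[\mu,L]$, $\omega>0$, with $\omega\tau\in\pi\mathbb Z$. If there is no swing, take $\lambda=\mu$. Let $\psi(t)$ be the measure of $[0,t]\setminus Z$ plus a constant, chosen so that $\omega\psi\in\pi\mathbb Z$ on $Z$. Then $\xi=\omega^{-1}\cos\omega\psi$ satisfies

$$\lambda\xi^2+\dot\xi^2=1,\qquad\dot\xi=0\text{ on }Z,\qquad\ddot\xi=-\lambda\xi\text{ off }Z .$$

*Step 3: comparison with the scalar equation.* We show that on any $[0,T]$ the function $\xi$ is approximated by solutions of (24) with the coefficients $a_j,b_j$. Define the Lipschitz functions

$$p=\frac{\lambda\xi g}{\max(\|g\|^2,\mu)},\qquad q=\dot\xi-\langle p,v\rangle,\qquad q_\varepsilon=\operatorname{sign}(q)\max(|q|-\varepsilon,0).$$

The function $q$ vanishes on $Z$, so the support of $q_\varepsilon$ is disjoint from $Z$. Also $q_\varepsilon\to q$ uniformly and $\dot q_\varepsilon\to\dot q$ in $L^1(0,T)$ as $\varepsilon\to0$. Almost everywhere,

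$$\dot q+\langle\dot p,v\rangle-\langle p,g\rangle=-\lambda\xi .$$

Off $Z$ this follows from $\dot v=-g$, and on $Z$ from $\langle p,g\rangle=\lambda\xi$.

Put $\nu_j=q_\varepsilon+\langle p,v_j\rangle$ and $k_j=b_j+\lambda a_j$. Then

$$\dot\xi=\nu_j+R_1,\qquad\dot\nu_j+k_j\nu_j+\lambda\xi=R_2+R_3,$$

where

$$\begin{aligned}R_1&=q-q_\varepsilon+\langle p,v-v_j\rangle,\\ R_2&=\dot q_\varepsilon-\dot q+\langle\dot p,v_j-v\rangle-\langle p,g_j-g\rangle,\\ R_3&=k_j\nu_j-\langle p,D_j\rangle .\end{aligned}$$

By (4), $|R_3|\le Ch_j(|q_\varepsilon|+\|v_j\|)$.

Let $\xi_j$ solve (24) with the coefficients $a_j,b_j$ and the initial data $(\xi(0),\nu_j(0))$. Put $U=\lambda(\xi-\xi_j)^2+(\nu_j-\dot\xi_j)^2$. Since $k_j\ge ch_j$, Young's inequality gives

$$\dot U\le C\sqrt U\,(|R_1|+|R_2|)+Ch_j\big(q_\varepsilon^2+\|v_j\|^2\big).$$

As $U(0)=0$, it follows that

$$\sup_{[0,T]}U\le C\Big(\int_0^T(|R_1|+|R_2|)\Big)^2+C\int_0^Th_j\big(q_\varepsilon^2+\|v_j\|^2\big).$$

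The right side tends to zero when first $j\to\infty$ and then $\varepsilon\to0$. So do $R_1(0)$ and $R_1(T)$.

Therefore, for this fixed $\lambda\in[\mu,L]$ and every $T$, there are solutions of (24) whose energy ratio over an interval of length $T$ is arbitrarily close to 1. The first statement fails. $\diamond$

**Remark 3.** Uniformity in the initial time $s$ is essential. Take the friction of Remark 1 with $1<\rho<3$, and fix $\lambda=\omega^2>0$. On $(\omega\xi,\dot\xi)$ the $k$-th pulse acts as $\operatorname{diag}(1,e^{-1})+o(1)$, and the following pause as a rotation by $\omega(t_{k+1}-t_k)+o(1)$. For some $c>0$, the indices with $|\sin\omega(t_{k+1}-t_k)|\ge c$ have positive lower density. For each large index of this kind, the two adjacent pulses reduce the energy by a fixed factor.

Thus every scalar quadratic satisfies $E(t)\le C_\lambda e^{-c_\lambda t}E(0)$, while some $f\in\mathcal F$ has a trajectory with no limit.

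Proposition 3 also does not assert that the exponents in its two statements agree. They can differ already for constant friction [13].

**Remark 4.** Under the equivalent conditions of Proposition 3, convergence survives every gradient error whose norm tends to zero. The monotonicity of $f'$ gives

$$\langle f'(x+av)-f'(\tilde x+a\tilde v),v-\tilde v\rangle\ge-L\|x-\tilde x\|\,\|v-\tilde v\| .$$

By Gronwall's lemma, exact and perturbed trajectories from the same state differ on an interval of length $T$ by at most $C_T$ times the largest error there, regardless of $a,b$. Choose $T$ so that the exact motion halves the norm of $(x-x_*,v)$, and iterate.
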